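# Can $N$ Buy Macro Precision? Efficiency Bounds for Responses to Latent Aggregate Shocks in Micro Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micro panels are expected to sharpen estimates of heterogeneous responses while leaving aggregate responses at the time-series rate $T^{-1/2}$. This paper shows that the opposite can happen. I study a dynamic panel whose slopes move with a known number of bounded, latent aggregate shocks and span all shocks that drive the aggregates. Aggregate dynamics are linear and decay geometrically, but may be of infinite order and non-invertible. When $T=o(N^2)$ and $\log N=o(T^{1/3})$, the panel recovers these dynamics at rate $(NT)^{-1/2}$, up to a finite-dimensional relabeling of the shocks. If the slopes are unpredictable, aggregate responses identified by impact exclusion restrictions are estimable at rate $(NT)^{-1/2}$. For iid shocks, I derive and attain the $\sqrt T$ efficiency bound for smooth functions of the dynamic coefficients and shock moments. A large $N$ improves the rate exactly when this bound is zero. The bound covers external instruments and propagation that depends on observed aggregate states. It is typically positive for heterogeneous responses after impact.

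## 1 Introduction

A micro panel has many units and few dates. It is natural to expect that the units are informative about differences across units, and that only the dates are informative about the aggregate economy. Ablay, Xu and Wang (2026) make this precise for two estimators. With an observed shock and a correct dynamic model, a panel vector autoregression (VAR) estimates heterogeneous responses at rate $(NT)^{-1/2}$, while a panel local projection (LP) converges at rate $T^{-1/2}$ after impact. They argue that level responses are held to $T^{-1/2}$, in part because the aggregate law of motion must be estimated from time series. They leave open the cases of external instruments and of propagation that depends on aggregate states.

This paper asks which parameters *any* estimator can learn faster than $T^{-1/2}$. I keep their linear-exposure model, make the shocks latent, and let the aggregates follow a general moving average with geometrically decaying coefficients. The main substantive assumption is spanning: each of the $K$ shocks that move the aggregates also moves the panel's slopes, and it does so in a linearly independent direction. I treat $K$ as known, take the shocks to be bounded and the micro errors sub-Gaussian, and require $T=o(N^2)$ and $\log N=o(T^{1/3})$.

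The first result is that the aggregate law of motion need not be learned at the time-series rate. Each cross section measures that date's slopes, and hence that date's shocks. The aggregates are an exact distributed lag of these shocks, so the only noise in the relation is measurement error that vanishes with $N$. Suppose that propagation is common, meaning that the slopes revealing the shocks are unpredictable. Then an aggregate response identified by $K-1$ impact exclusion restrictions is estimable at rate $(NT)^{-1/2}$. Neither a finite lag order nor invertibility is needed. Under a nondegeneracy condition I give confidence intervals of this length, and show that the rate is optimal with Gaussian micro errors.

The second result describes what the panel cannot do. It reveals the realized path of the economy, but it cannot tell which part of that path was expected. The coefficients are therefore recovered only up to a relabeling of the shocks that shifts their conditional mean. For iid shocks, the derivatives of a parameter along these relabelings and with respect to shock moments determine an efficiency bound $V$. One estimator attains $V$, and no value of $N$ permits a lower variance. The cross section improves the rate exactly when $V=0$.

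The third result evaluates $V$, including in the two open cases. With an external instrument and common propagation, the panel removes the whole contribution of the dynamics to the variance of an aggregate response. What remains is $(K-1)$-dimensional across all horizons. State-dependent propagation restores an explicit part of the dynamic variance. Heterogeneous responses after impact typically have $V>0$ once the shocks are latent. Table 1 collects the rates.

**Table 1. Optimal rates with latent shocks**

| Target ($h\ge1$) | Common propagation, exclusion restrictions | Common propagation, external instrument | State-dependent propagation |
|---|---|---|---|
| Aggregate response | $(NT)^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Heterogeneous response | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |

*Assumptions 1–3 are maintained. The first entry is optimal under the conditions of Theorem 3(c). The others apply at iid shocks whenever the bound in Theorem 2 is positive.*

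Three strands of earlier work are relevant. The first concerns inference with common shocks. Almuzara and Sancibrián (2024) develop inference for panel LPs, and Hahn, Kuersteiner and Mazzocco (2020) explain why cross sections must generally be combined with time series. The closest efficiency result is by Gagliardini and Gouriéroux (2014). In parametric panels with a latent factor, they obtain the rate $(NT)^{-1/2}$ for parameters of the unit-level model and $T^{-1/2}$ for parameters of the factor process. Here the dynamics of observed aggregates, which are infinite-dimensional and need not enter the unit-level model, fall on the fast side of that divide.

The second strand estimates aggregate responses. In time series, LPs and long-lag VARs share the rate $T^{-1/2}$, and efficiency gains require restrictions on transmission or identification (Montiel Olea et al., 2026). Factor methods use large cross sections to recover states or shocks (Bai and Ng, 2006; Forni et al., 2009). Shi (2026) obtains variance reductions in this way for LPs with external instruments, still at rate $T^{-1/2}$. That systems with more variables than shocks obey exact relations is well known (Anderson and Deistler, 2008). To my knowledge, it has not been used to obtain the rates and bounds below.

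The third strand brings micro data to bear on aggregate effects, including the missing intercept (Wolf, 2023). Examples are Liu and Plagborg-Møller (2023), Chang, Chen and Schorfheide (2024), Matthes, Nagasaka and Schwartzman (2025), and Huber, Koop and Matthes (2026). These use structural models or Bayesian time-series models. My question is how much precision the micro data can supply.

*Outline.* Section 2 gives a scalar example. Section 3 defines the model and the estimator. Section 4 derives the efficiency bound and applies it. Section 5 examines the assumptions, and Section 6 concludes. Proofs are in the appendices.

## 2 A scalar example

Let $\varepsilon_t$ be a latent iid shock with mean zero and variance $\sigma^2$, and let $x_t$ be an observed aggregate:

$$
y_{it}=\alpha_i+\lambda_t+(\rho+\beta_1\varepsilon_t)y_{i,t-1}+u_{it},\qquad
x_t=\mu+\sum_{j\ge0}\Theta_j\varepsilon_{t-j}.
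\tag{1}
$$

Assume $\beta_1\ne0$ and normalize $\Theta_0=1$. The aggregate response is $\Theta_h$. The heterogeneous response per unit of the state is $\beta_1\rho^h$.

### 2.1 The aggregate response

The cross section at date $t$ measures the slope $f_t=\rho+\beta_1\varepsilon_t$ with an error of order $N^{-1/2}$. Substituting into (1) gives

$$
x_t=\text{constant}+\sum_{j\ge0}(\Theta_j/\beta_1)f_{t-j}.
\tag{2}
$$

Equation (2) has no error term. If the measurement errors in $f_t$ are centered and weakly dependent, they average over dates. The ratio of the coefficients at lags $h$ and $0$ then estimates $\Theta_h$ at rate $(NT)^{-1/2}$.

### 2.2 The heterogeneous response

Replace $\varepsilon_t$ by $\varepsilon_t-d$, $\rho$ by $\rho+\beta_1d$, and $\mu$ by $\mu+d\sum_j\Theta_j$. Every realized value of $f_t$, $x_t$ and $y_{it}$ stays the same. The only information about $d$ is that the shock has mean zero, and there are $T$ draws with which to use that information.

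This relabeling changes $\beta_1\rho^h$ but not $\Theta_h$. With a latent shock, therefore, the heterogeneous response is the one held to $T^{-1/2}$. The next section shows that such relabelings are the only obstacle to learning the coefficients.

## 3 Recovering the dynamics

### 3.1 A vector dynamic panel with latent shocks

Let $y_{it}\in\mathbb R^m$ and $Y_{i,t-1}=(y_{i,t-1}',\ldots,y_{i,t-p}')'$. The panel satisfies

$$
y_{it}=\alpha_i+\lambda_t+D_tY_{i,t-1}+u_{it},\qquad D_t=(A_{1t},\ldots,A_{pt}).
\tag{3}
$$

Write $\mathbf A_t$ for the companion matrix of $D_t$, and $J=(I_m,0,\ldots,0)$. We observe $y_{it}$ for $1-p\le t\le T$, a vector of aggregates $x_t$ for $0\le t\le T$, and possibly a scalar instrument $z_t$. The stacked vector $W_t=(\operatorname{vec}(D_t)',\lambda_t',x_t')'$ follows

$$
W_t=\mu+\Psi(L)v_t=\mu+\sum_{j\ge0}\Psi_jv_{t-j},
\tag{4}
$$

where $v_t\in\mathbb R^K$ is latent. Superscripts $D,\lambda,x,\pi$ denote blocks.

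Let $\pi_t$ be a known subvector of $x_t$ of dimension $k_\pi\ge0$. Spanning is the requirement that $K$ known linear combinations of the slopes, $f_t=HW_t$, satisfy

$$
f_t=\phi+\Phi\pi_{t-1}+v_t.
\tag{5}
$$

The matrix $H$ is zero outside the slope block. I say that *propagation is common* when $\pi_t$ is empty.

To connect this to Ablay, Xu and Wang (2026, Section 3), let

$$
A_{1t}=A_1+\sum_{k=1}^KB_k\varepsilon_{kt}+C_\pi(\pi_{t-1}\otimes I_m),
\tag{6}
$$

with constant higher lags, and let $\lambda_t$ and $x_t$ be moving averages of $\varepsilon_t$. Suppose that $B_1,\ldots,B_K$ are linearly independent, which is generic if $K\le m^2$. For almost every $H$ acting on $A_{1t}$, equations (4)–(5) then hold with $v_t$ an invertible transformation of $\varepsilon_t$. Their baseline has $C_\pi=0$. Their panel VARMA is also covered, because its lagged interactions enter $A_{2t},A_{3t},\ldots$.

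Let $\mathcal A_t=\sigma(v_s,z_s:s\le t)$, and let $\mathcal A$ be generated by the entire aggregate path. Fix constants $c,C>0$ and $\varrho\in(0,1)$.

**Assumption 1 (Aggregates).** The values of $(v_t,z_t)$ for $t\le0$ are nonrandom, and $\|v_t\|+|z_t|\le C$ for all $t$. For $t\ge1$,
$$\mathbb E[v_t\mid\mathcal A_{t-1}]=0,\qquad \mathbb E[v_tv_t'\mid\mathcal A_{t-1}]\succeq cI.$$
Further, $\|\mu\|\le C$ and $\|\Psi_j\|\le C\varrho^j$. If $k_\pi>0$, then $\sum_j\Psi_j^\pi\Psi_j^{\pi\prime}\succeq cI$.

**Assumption 2 (Units).** The $\alpha_i$ are iid, and the $u_{it}$ are iid over $(i,t)$. These two collections and $\mathcal A$ are mutually independent. Both $\alpha_i$ and $u_{it}$ have mean zero and sub-Gaussian norm at most $C$, and $\Sigma_u=\operatorname{Var}(u_{it})\succeq cI$. In a fixed induced matrix norm, $\|\mathbf A_t\|\le\varrho$ almost surely. The process $y_{it}$ is the causal solution of (3).

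**Assumption 3 (Dimensions).** All vector dimensions are fixed, $T\to\infty$, and $T=o(N^2)$. The lag length $\ell$ used by the estimator satisfies $\ell/\log N\to\infty$ and $\ell^3/T\to0$.

Such an $\ell$ exists whenever $\log N=o(T^{1/3})$. A random presample is handled by conditioning on it. I call a law satisfying (3)–(5) and Assumptions 1–2 an *economy*.

### 3.2 The estimator

**Step 1: slopes at each date.** Take a set $S$ of $n$ units. Let $\mathbf y_t$ and $\mathbf Y_{t-1}$ have rows $(y_{it}-\bar y_t)'$ and $(Y_{i,t-1}-\bar Y_{t-1})'$, where bars are means over $S$. Set $\mathbf a_t=0$ for $t>T$. For $t=T,T-1,\ldots,1$, compute

$$
\widehat D_t'=\mathbf Y_{t-1}^+(\mathbf y_t-\mathbf a_{t+p}),\qquad
\mathbf a_t=\mathbf y_t-\mathbf Y_{t-1}\widehat D_t',\qquad
\widehat\lambda_t=\bar y_t-\widehat D_t\bar Y_{t-1},
\tag{7}
$$

where $+$ denotes the pseudoinverse. Put $\widehat W_t=(\operatorname{vec}(\widehat D_t)',\widehat\lambda_t',x_t')'$.

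The residual from date $t+p$ stands in for the unit effects. The estimation error is then a martingale in the micro errors, up to an exponentially small remainder, so no dynamic fixed-effect bias has to be corrected.

**Step 2: the distributed lag.** Run Step 1 separately on two halves of the units, marked by superscripts $(1)$ and $(2)$. Let $\mathcal T=\{\ell+1,\ldots,T-\ell\}$, and write $\langle\cdot\rangle$ for the average over $\mathcal T$. Regress $H\widehat W_t^{(2)}$ on $(1,\pi_{t-1})$ over $\mathcal T$ to obtain $(\widehat\phi,\widehat\Phi)$. For each half, define

$$
\widehat v_t=H\widehat W_t-\widehat\phi-\widehat\Phi\pi_{t-1},\qquad
\widehat{\mathbf v}_t=(1,\widehat v_t',\ldots,\widehat v_{t-\ell}')'.
$$

Use the second half as an instrument for the first:

$$
(\widehat\mu,\widehat\Psi_0,\ldots,\widehat\Psi_\ell)
=\big\langle\widehat W_t^{(1)}\widehat{\mathbf v}_t^{(2)\prime}\big\rangle
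\big\langle\widehat{\mathbf v}_t^{(1)}\widehat{\mathbf v}_t^{(2)\prime}\big\rangle^{-1}.
\tag{8}
$$

Set $\widehat\Psi_j=0$ for $j>\ell$.

The ingredients have precedents. Date-by-date regressions go back to Fama and MacBeth (1973), and date-specific panel VAR coefficients to Holtz-Eakin, Newey and Rosen (1988). Removing unit effects with later observations follows Arellano and Bover (1995). Instrumenting one estimate with another from a disjoint sample appears in Jegadeesh et al. (2019). The growing lag length is handled as in Lewis and Reinsel (1985).

### 3.3 Recovery up to relabeling

Collect the coefficients in $\psi=(\mu^D,\Psi_0,\Psi_1,\ldots)$, and write $\widetilde\pi_t=\pi_t-\mu^\pi$. A *relabeling* is a small pair $g=(d,M)\in\mathbb R^K\times\mathbb R^{K\times k_\pi}$. It acts by

$$
\begin{aligned}
v_t^g&=v_t-d-M\widetilde\pi_{t-1},\\
\Psi^g(L)&=\Psi(L)\{I-LM\Psi^\pi(L)\}^{-1},\\
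\mu^g&=\mu+\Psi^g(1)d.
\end{aligned}
\tag{9}
$$

Since $v_t^g+d=\{I-LM\Psi^\pi(L)\}v_t$, we have $W_t=\mu^g+\Psi^g(L)v_t^g$ on every path. Equation (5) holds for $v_t^g$, with $\Phi+M$ in place of $\Phi$ and a new intercept. Note that $\Psi_0^g=\Psi_0$, and that $\Psi^g=\Psi$ under common propagation.

The first regression in Step 2 selects the relabeling $\widehat g=(\widehat d,\widehat M)$ given by
$$\widehat M=\widehat\Phi-\Phi,\qquad \widehat d=\widehat\phi-\phi+\widehat M\mu^\pi.$$

**Theorem 1 (Recovery of the dynamics).** *Under Assumptions 1–3, $\widehat g=O_p(T^{-1/2})$. For each fixed $j$,*

$$
\|\widehat\mu^D-(\mu^{\widehat g})^D\|+\|\widehat\Psi_j-\Psi_j^{\widehat g}\|=O_p\big((NT)^{-1/2}\big).
$$

*Over all horizons,*

$$
\sum_{j\ge0}\|\widehat\Psi_j-\Psi_j^{\widehat g}\|=O_p\big(\ell\,(NT)^{-1/2}\big).
$$

*These orders hold along any sequence of economies with the same constants.*

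Appendix A contains the proof. Although $\psi$ is infinite-dimensional, its time-series uncertainty is confined to the $K(1+k_\pi)$ numbers in $\widehat g$.

## 4 Which parameters gain from a large $N$?

### 4.1 The efficiency bound

Consider a scalar parameter

$$
\vartheta=F(\psi,\tau),\qquad \tau=T^{-1}\sum_{t=1}^T\mathbb E\,q(v_t,z_t).
$$

Here $F$ depends on finitely many coefficients and is continuously differentiable near the true value. The known vector function $q$ has bounded continuous second derivatives. For example, $\tau$ may contain the covariance of $v_t$ with itself and with the instrument. Estimate $\vartheta$ by
$$\widehat\vartheta=F(\widehat\psi,\widehat\tau),\qquad \widehat\tau=\langle q(\widehat v_t^{(2)},z_t)\rangle.$$

Let $(F_d,F_M)$ be the gradient of $g\mapsto F(\psi^g,\tau)$ at zero, and let $F_\tau$ be the gradient in $\tau$. For iid $(v_t,z_t)$, put
$$\Sigma=\mathbb Ev_tv_t',\qquad \Gamma_\pi=\sum_j\Psi_j^\pi\Sigma\Psi_j^{\pi\prime},\qquad \dot q=\mathbb E[\partial q(v_t,z_t)/\partial v'].$$
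Define

$$
\begin{aligned}
\varphi_t^0&=F_d'v_t+F_\tau'\{q(v_t,z_t)-\tau-\dot qv_t\},\\
V&=\mathbb E(\varphi_t^0)^2+\operatorname{tr}(F_M'\Sigma F_M\Gamma_\pi^{-1}).
\end{aligned}
\tag{10}
$$

The trace is absent under common propagation.

**Theorem 2 (Efficiency bound).** *Let Assumptions 1–3 hold for a fixed economy $P$. In parts (a) and (b), let $(v_t,z_t)_{t\ge1}$ be iid under $P$.*

*(a) $\sqrt T(\widehat\vartheta-\vartheta)\xrightarrow{d}N(0,V)$.*

*(b) There are economies $P_\delta$, with $P_0=P$ and parameter values $\vartheta_\delta$, such that every estimator $\widetilde\vartheta$ satisfies*

$$
\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|\delta|\le c/\sqrt T}
\mathbb E_\delta\,\mathcal L\big(\sqrt T(\widetilde\vartheta-\vartheta_\delta)\big)
\ge\mathbb E\,\mathcal L\big(N(0,V)\big)
\tag{11}
$$

*for every bounded continuous loss $\mathcal L$ that is a nondecreasing function of the absolute error. This holds for any $N$, even if $\widetilde\vartheta$ may use the true $D_t$ and $\lambda_t$. Along $P_{c/\sqrt T}$, the error $\sqrt T(\widehat\vartheta-\vartheta_{c/\sqrt T})$ also converges to $N(0,V)$.*

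*(c) If $F$ does not depend on $\tau$ and $F(\psi^g)=F(\psi)$ for all small $g$, then $\widehat\vartheta-\vartheta=O_p((NT)^{-1/2})$.*

Appendix B.1 proves the theorem. The economies $P_\delta$ have martingale-difference innovations, which are iid under common propagation.

If $V>0$, no cross section improves on $T^{-1/2}$. If $V=0$, the estimator is $o_p(T^{-1/2})$. For a function of the coefficients alone, $V=0$ exactly when relabeling has no first-order effect on it.

### 4.2 Aggregate responses

Let $a$ select an element of $x_t$ or $\lambda_t$. A structural shock moves $v_t$ by a vector $b$, and the aggregate response is
$$\Theta_h=a'\Psi_hb.$$
I consider two ways of identifying $b$.

- **Exclusion restrictions.** Here $b=(R\Psi_0)^{-1}e_K$, where $R$ is known, $R\Psi_0$ is nonsingular, and $e_K=(0,\ldots,0,1)'$. Thus $K-1$ variables do not respond on impact and one responds by a unit, as when a policy variable is ordered last in a recursive scheme.
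- **External instrument.** Here $b=\gamma/(r'\Psi_0\gamma)$, where $\gamma=\mathbb Ev_tz_t$, the vector $r$ selects the policy variable, and $r'\Psi_0\gamma\ne0$. This is the unit-effect normalization of Stock and Watson (2018).

**Corollary 1 (Aggregate responses).** *Let Assumptions 1–3 hold for a fixed economy with iid $(v_t,z_t)$, and fix $h\ge1$.*

*(a) The bound for $\Theta_h$ is $V^{\rm id}+V^{\rm dyn}$. Under exclusion restrictions, $V^{\rm id}=0$. With an instrument,*

$$
V^{\rm id}=\frac{\mathbb E\big[(z_t-\mathbb Ez_t)^2\{(a'\Psi_h-\Theta_hr'\Psi_0)v_t\}^2\big]}{(r'\Psi_0\gamma)^2}.
$$

*Under common propagation, $V^{\rm dyn}=0$. Otherwise,*

$$
V^{\rm dyn}=\operatorname{tr}(F_M'\Sigma F_M\Gamma_\pi^{-1}),\qquad
F_M=\sum_{j=1}^h\Psi_{h-j}'ab'\Psi_{j-1}^{\pi\prime}.
$$

*(b) Suppose that propagation is common and that $a,R,r$ refer to $x_t$. If the panel is discarded, or if the model is enlarged to let $f_t$ depend on $h$ of its own lags, then (11) holds with $V$ replaced by $V^{\rm id}+U_h$, where*

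$$
U_h=b'\Sigma^{-1}b\sum_{j=0}^{h-1}a'\Psi_j\Sigma\Psi_j'a.
$$

*(c) Under common propagation, with an instrument and $\ell^2=o(N)$,*

$$
\sum_{j\ge0}\left|\widehat\Theta_j-\Theta_j-\frac{a'\Psi_j(I-br'\Psi_0)(\widehat\gamma-\gamma)}{r'\Psi_0\gamma}\right|=o_p(T^{-1/2}).
$$

The proof is in Appendix B.2. The term $U_h$ is the familiar cost of estimating dynamics with a long-lag VAR (Lütkepohl, 1988). Under common propagation, the panel removes it entirely. The gain is largest at long horizons, because $V^{\rm id}$ tends to zero geometrically in $h$ while $U_h$ is nondecreasing.

The matrix $I-br'\Psi_0$ has rank $K-1$. Part (c) therefore says that the entire response function, including its long-run sum, has a $\sqrt T$ Gaussian limit of dimension at most $K-1$.

### 4.3 Inference at the fast rate

Under exclusion restrictions and common propagation, both parts of the bound vanish. For inference, divide the units into a fixed number $G\ge2$ of equal groups and apply the whole estimator within each group. Let $\bar\Theta_h$ and $s_G$ be the mean and sample standard deviation of the $G$ estimates, as in Ibragimov and Müller (2010).

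**Theorem 3 (Aggregate responses at rate $(NT)^{-1/2}$).** *Let Assumptions 1–3 hold for a fixed economy $P$ with common propagation. Identify $b$ by exclusion restrictions, and fix $h$.*

*(a) $\widehat\Theta_h-\Theta_h=O_p((NT)^{-1/2})$.*

*(b) Suppose that $a$ and $R$ refer to $x_t$, and that $a'\Psi_j\ne0$ for some $j<h$. Then*

$$
\frac{\sqrt G(\bar\Theta_h-\Theta_h)}{s_G}\xrightarrow{d}t_{G-1},\qquad s_G=O_p\big((NT)^{-1/2}\big).
$$

*(c) In addition to the conditions in (b), let $(v_t,z_t)_{t\ge1}$ be iid, $v_t=0$ for $t\le0$, and $u_{it}$ Gaussian. There is $c>0$ such that, for all large $N$ and $T$, some economy $P'$ with common propagation satisfies*

$$
\inf_{\widetilde\Theta}\max_{Q\in\{P,P'\}}
Q\big(|\widetilde\Theta-\Theta_h(Q)|\ge c(NT)^{-1/2}\big)\ge\tfrac14.
$$

Appendix B.3 gives the proof. Part (a) includes the response of the time effect $\lambda_t$, which a two-way within regression discards.

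### 4.4 Heterogeneous and level responses

Consider two units that differ only in $y_{i,t-1}$, with values $y$ and $y'$. The gap in their first outcome at $t+h$ is $e_1'J\mathbf A_{t+h}\cdots\mathbf A_tJ'(y-y')$. Its derivative with respect to an impulse $b$, with all other innovations at zero, is

$$
\theta_h[b]=\sum_{j=0}^he_1'J\mathbf A^{h-j}J'\dot D_j\mathbf A^jJ'(y-y'),\qquad
\operatorname{vec}(\dot D_j)=\Psi_j^Db.
\tag{12}
$$

Here $\mathbf A$ is the companion matrix of the mean slopes. Expression (12) is a smooth function of $(\psi,\gamma)$. Theorem 2 therefore gives its bound and an efficient estimator under either identification scheme, including with state-dependent propagation. No finite-order law of motion for $\pi_t$ has to be specified.

In model (6) with $C_\pi=0$, write $A_{1t}=A_1+B(v_t)$ with $B(\cdot)$ linear. Then
$$\theta_h[b]=e_1'J\mathbf A^hJ'B(b)(y-y'),$$
which is the heterogeneous response of Ablay, Xu and Wang (2026).

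**Corollary 2 (Heterogeneous responses).** *Let Assumptions 1–3 hold in model (6), with common propagation and iid $(v_t,z_t)$. Then*

$$
F_d'v=\sum_{j=0}^{h-1}e_1'J\mathbf A^{h-1-j}J'B(v)J\mathbf A^jJ'B(b)(y-y').
$$

*Under exclusion restrictions, the bound for $\theta_h[b]$ is $F_d'\Sigma F_d$. With an instrument, it is*

$$
\mathbb E\left[F_d'v_t+(z_t-\mathbb Ez_t)\frac{\theta_h[v_t]-\theta_h[b]\,r'\Psi_0v_t}{r'\Psi_0\gamma}\right]^2.
$$

Appendix B.2 verifies these formulas. In the scalar example with $h\ge1$, the bound for $\beta_1\rho^h$ is $h^2\rho^{2h-2}\beta_1^4\sigma^2$.

In the model of Corollary 2, the level response of a unit in state $y$ is
$$e_1'J\mathbf A^hJ'B(b)y+\sum_{j=0}^he_1'J\mathbf A^{h-j}J'\Psi_j^\lambda b.$$
Under exclusion restrictions, Theorem 1 delivers every term at the fast rate except $\mathbf A$. Any $T^{-1/2}$ uncertainty in the level response thus comes from the mean slopes, and none from the aggregate law of motion.

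## 5 Scope of the results

### 5.1 Shocks that the panel does not span

Measurement error, or a shock with no heterogeneous effect, adds a component that the panel cannot reveal. The next result shows that precision deteriorates in proportion to its size.

**Proposition 1.** *Let Assumptions 1–3 hold, but suppose that we observe $x_t+\xi_t$. Let $\xi$ have mean zero, be independent of all other variables, and vanish in the coordinates of $\pi_t$. Assume that $\operatorname{Var}(\sum_tw_t'\xi_t)\le\kappa^2\sum_t\|w_t\|^2$ for all constant weights, where $\kappa\le C$.*

*Then Theorem 1 holds with $(NT)^{-1/2}$ replaced by $(NT)^{-1/2}+\kappa T^{-1/2}$. If $\xi_t$ is iid $N(0,\kappa^2)$ noise in the single coordinate selected by $a$, and $h\ge1$, then the lower bound in Theorem 3(c) holds at rate $\kappa T^{-1/2}$.*

The proof is in Appendix B.4.

### 5.2 Undetectable departures from common propagation

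The alternatives in the enlarged model of Corollary 1(b) are contiguous to $P$. When $U_h>0$, they move $\Theta_h$ by an amount of order $T^{-1/2}$, which is $\sqrt N$ times the length of the interval in Theorem 3. No specification test, of Hausman type or otherwise, can detect them with probability tending to one while controlling size. For aggregate responses, the trade-off between robustness and precision therefore applies to every procedure.

### 5.3 Observed shocks

If $v_t$ is observed, it can replace both $\widehat v_t^{(1)}$ and $\widehat v_t^{(2)}$ in (8). The proof of Theorem 1 then applies with $\widehat g=0$ and does not use (5). Every coefficient in $\psi$, and hence (12) for a given $b$, is estimated at rate $(NT)^{-1/2}$. This explains the fast rate of the panel VAR: observing the shocks eliminates relabeling. The rate needs neither a jackknife nor the restriction $N=o(T^2)$ of Ablay, Xu and Wang (2026), although my tail and stability conditions are stronger than theirs.

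## 6 Conclusion

Three findings emerge for panels whose slopes span the aggregate shocks, under Assumptions 1–3.

1. Aggregate dynamics can be learned at rate $(NT)^{-1/2}$. With common propagation and impact exclusion restrictions, so can structural aggregate responses.
2. The remaining uncertainty concerns the conditional mean and the moments of the shocks. For iid shocks it is summarized by the attainable bound (10), and $N$ improves the rate exactly when that bound is zero.
3. External instruments and state-dependent propagation add explicit terms to the bound. With latent shocks, heterogeneous responses can be harder to estimate than aggregate ones.

I have not treated unbounded shocks, nonlinear aggregate dynamics, or omitted micro states. The optimal variance at the $\sqrt{NT}$ scale also remains open.

## Appendix A. Recovery of the dynamics

### A.1 Notation

Constants $c,C$ may change between lines. Write $T_0=|\mathcal T|$ and $\|\cdot\|_F$ for the Frobenius norm.

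A term is *negligible* if it is $O_p((NT)^{-s})$ for every $s>0$. By Assumption 3, the $\ell$th power of any constant in $(0,1)$ is negligible. Such terms are multiplied below only by factors of polynomial order, so I omit them from the displays.

Fix $\varrho_1\in(\varrho,1)$. For $M$ small enough, the inverse in (9) is analytic and uniformly bounded on a disc of radius larger than $1/\varrho_1$. Cauchy's estimate gives

$$
\|\Psi_j^g\|\le C\varrho_1^j.
\tag{A.1}
$$

Each coefficient of $\psi^g$ is smooth in $g$ near zero.

### A.2 Lemmas

**Lemma A.1 (Date-by-date estimates).** *Apply (7) to a set $S$ of $n\asymp N$ units. Let $\mathcal H$ be generated by $\mathcal A$ and the units outside $S$. There are random vectors $\eta_t$, with zero $x$-block, such that, with probability tending to one,*

$$
\widehat W_t=W_t+(0,\bar\alpha',0)'+\eta_t,\qquad 1\le t\le T-\ell,
$$

*up to a uniformly negligible term. For all $\mathcal H$-measurable weights,*

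$$
\mathbb E\Big[\Big(\sum_tw_t'\eta_t\Big)^2\,\Big|\,\mathcal H\Big]\le\frac CN\sum_t\|w_t\|^2.
\tag{A.2}
$$

**Lemma A.2 (Aggregate moments).** *Let $\bar\Sigma=\langle\mathbb E[v_tv_t'\mid\mathcal A_{t-1}]\rangle$, so that $cI\preceq\bar\Sigma\preceq CI$. Uniformly over $|j|,|k|\le\ell$,*

$$
\mathbb E\|\langle v_{t-j}\rangle\|^2+
\mathbb E\|\langle v_{t-j}v_{t-k}'\rangle-1\{j=k\}\bar\Sigma\|^2\le C/T.
$$

*Moreover, $\langle\widetilde\pi_{t-1}\rangle=O_p(T^{-1/2})$ and*
$$\langle\widetilde\pi_{t-1}\widetilde\pi_{t-1}'\rangle=\sum_j\Psi_j^\pi\bar\Sigma\Psi_j^{\pi\prime}+O_p(T^{-1/2}).$$

### A.3 Proof of Theorem 1

*The relabeling.* By (5) and Lemma A.1, $\widehat g$ is the coefficient in the regression of $v_t+H\eta_t^{(2)}$ on $(1,\widetilde\pi_{t-1})$. Lemma A.2 and Assumption 1 bound the inverse Gram matrix in probability. The score from $v_t$ is a bounded martingale average, so it is $O_p(T^{-1/2})$. The score from $\eta_t^{(2)}$ is $O_p((NT)^{-1/2})$ by (A.2). Hence $\widehat g=O_p(T^{-1/2})$.

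Let $\mathcal H$ be generated by $\mathcal A$ and the second half of the units. Both $\widehat g$ and $\widehat{\mathbf v}_t^{(2)}$ are $\mathcal H$-measurable. Work on the $\mathcal H$-measurable event that (A.1) holds at $\widehat g$, whose probability tends to one. For either half,

$$
\widehat v_t=v_t^{\widehat g}+H\eta_t,\qquad
\max_t\|v_t^{\widehat g}-v_t\|=O_p(T^{-1/2}),\qquad
T^{-1}\sum_{t\le T-\ell}\|\eta_t\|^2=O_p(N^{-1}).
\tag{A.3}
$$

In particular,
$$\Omega_T=T^{-1}\sum_{t=1}^{T-\ell}(1+\|\widehat v_t^{(2)}\|^2)=O_p(1).$$

*The Gram matrix.* Put
$$\widehat\Gamma=\langle\widehat{\mathbf v}_t^{(1)}\widehat{\mathbf v}_t^{(2)\prime}\rangle,\qquad \Gamma=\operatorname{diag}(1,I_{\ell+1}\otimes\bar\Sigma).$$
Decompose $\widehat{\mathbf v}_t=\mathbf v_t+\Delta_t+\boldsymbol\eta_t$. The first term stacks the constant and the lags of $v_t$. The second and third stack the lags of $v_t^{\widehat g}-v_t$ and $H\eta_t$. Then

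$$
\widehat\Gamma=\langle\mathbf v_t\mathbf v_t'\rangle
+\langle\mathbf v_t\Delta_t'+\Delta_t\widehat{\mathbf v}_t^{(2)\prime}\rangle
+\langle\mathbf v_t\boldsymbol\eta_t^{(2)\prime}\rangle
+\langle\boldsymbol\eta_t^{(1)}\widehat{\mathbf v}_t^{(2)\prime}\rangle.
$$

In Frobenius norm, the first term differs from $\Gamma$ by $O_p(\ell/\sqrt T)$, by Lemma A.2. The second is $O_p(\ell/\sqrt T)$, by Cauchy–Schwarz and (A.3). By (A.2), each entry of the third has second moment at most $C/(NT)$. Each entry of the fourth has second moment at most $C\Omega_T/(NT)$ given $\mathcal H$. There are $O(\ell^2)$ entries, so

$$
\|\widehat\Gamma-\Gamma\|_F=O_p(\ell/\sqrt T),\qquad
\|\widehat\Gamma^{-1}-\Gamma^{-1}\|=O_p(\ell/\sqrt T).
\tag{A.4}
$$

*The score.* Substitute (A.3) into $W_t=\mu^{\widehat g}+\Psi^{\widehat g}(L)v_t^{\widehat g}$. Lags beyond $\ell$ are negligible by (A.1). Thus $\widehat W_t^{(1)}=\Pi\widehat{\mathbf v}_t^{(1)}+\zeta_t$, where

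$$
\Pi=\big(\mu^{\widehat g}+(0,\bar\alpha',0)',\Psi_0^{\widehat g},\ldots,\Psi_\ell^{\widehat g}\big),\qquad
\zeta_t=\eta_t^{(1)}-\sum_{j=0}^\ell\Psi_j^{\widehat g}H\eta_{t-j}^{(1)}.
$$

Let $\Xi=\langle\zeta_t\widehat{\mathbf v}_t^{(2)\prime}\rangle$. Each entry has the form $\sum_sw_s'\eta_s^{(1)}$ with $\mathcal H$-measurable weights. Young's convolution inequality and (A.1) give $\sum_s\|w_s\|^2\le C\Omega_T/T$. By (A.2), its conditional second moment is at most $C\Omega_T/(NT)$. Each fixed block of $\Xi$ is therefore $O_p((NT)^{-1/2})$, and $\|\Xi\|_F=O_p(\sqrt{\ell/(NT)})$.

The estimator (8) satisfies

$$
(\widehat\mu,\widehat\Psi_0,\ldots,\widehat\Psi_\ell)-\Pi
=\Xi\widehat\Gamma^{-1}
=\Xi\Gamma^{-1}+O_p\big(\ell^{3/2}T^{-1/2}(NT)^{-1/2}\big).
\tag{A.5}
$$

The remainder is $o_p((NT)^{-1/2})$ in Frobenius norm. Since $\Gamma$ is block diagonal with bounded inverse, the fixed-horizon claims follow. The sum of the block norms is at most $\sqrt{\ell+1}\,\|\Xi\widehat\Gamma^{-1}\|_F$, which gives the claim over all horizons. Every bound depends only on the constants in the assumptions. ∎

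### A.4 Proofs of the lemmas

**Proof of Lemma A.1.** *The design.* Given $\mathcal A$, the units are iid and

$$
y_{it}=\sum_{k\ge0}J\mathbf A_t\cdots\mathbf A_{t-k+1}J'(\alpha_i+\lambda_{t-k}+u_{i,t-k}).
$$

This has bounded conditional mean and sub-Gaussian norm.

Consider $(Y_{i,s-1}',Y_{i,s-p-1}')'$, which stacks $y_{i,s-1},\ldots,y_{i,s-2p}$. Given also $\alpha_i$ and the earlier errors, it is affine in $(u_{i,s-1},\ldots,u_{i,s-2p})$. The linear part is the inverse of a bounded unit triangular matrix. Its covariance given $\mathcal A$ therefore lies between $cI$ and $CI$.

Let $\chi_s$ be the indicator of the following event. First, $\sum_{i\in S}\|\alpha_i\|^2\le C_1n$. Second, at every date from $1$ to $s$, the stacked vector has sample mean of norm at most $C_1$ and sample covariance between $c_1I$ and $C_1I$. For suitable $C_1\ge2c_1>0$, Bernstein's inequality gives
$$\mathbb P(\chi_T=0)\le CTe^{-cn}\to0.$$
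Put $\mathcal G_s=\mathcal H\vee\sigma(\alpha_i,u_{is'}:i\in S,\ s'\le s)$. The indicator $\chi_s$ is $\mathcal G_{s-1}$-measurable.

*Contraction.* Let $P_s=\mathbf Y_{s-1}\mathbf Y_{s-1}^+$ and suppose that $\chi_s=1$. Take unit vectors $\mathbf Y_{s-1}k_1$ and $\mathbf Y_{s-p-1}k_2$. Their squared distance is at least $c_1n(\|k_1\|^2+\|k_2\|^2)\ge2c_1/C_1$. Hence

$$
\|P_{s-p}P_s\|\le r_0:=1-c_1/C_1<1,\qquad
\|\mathbf Y_{s-1}^+\|\le(c_1n)^{-1/2}.
\tag{A.6}
$$

*Expansion.* Let $\boldsymbol\alpha$ and $\mathbf u_t$ be the demeaned matrices of unit effects and errors. Since $\mathbf y_t=\boldsymbol\alpha+\mathbf Y_{t-1}D_t'+\mathbf u_t$, recursion (7) gives, on $\{\chi_T=1\}$,

$$
\begin{aligned}
(\widehat D_t-D_t)'&=\mathbf Y_{t-1}^+\{\mathbf u_t-(\mathbf a_{t+p}-\boldsymbol\alpha)\},\\
\mathbf a_t-\boldsymbol\alpha&=(I-P_t)\mathbf u_t+P_t(\mathbf a_{t+p}-\boldsymbol\alpha).
\end{aligned}
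$$

Define $Q_{t,0}=\mathbf Y_{t-1}^+$ and, for $k\ge1$,
$$Q_{t,k}=-\mathbf Y_{t-1}^+P_{t+p}\cdots P_{t+(k-1)p}(I-P_{t+kp}).$$
With $k_t=\lfloor(T-t)/p\rfloor$, iteration yields

$$
(\widehat D_t-D_t)'=\sum_{k=0}^{k_t}Q_{t,k}\mathbf u_{t+kp}
+\mathbf Y_{t-1}^+P_{t+p}\cdots P_{t+k_tp}\boldsymbol\alpha.
$$

Use $\mathbf Y_{t-1}^+=\mathbf Y_{t-1}^+P_t$, idempotence of the projections, and (A.6). These give $\chi_{t+kp}\|Q_{t,k}\|\le Cn^{-1/2}r_0^k$. They also bound the last term by $Cr_0^{k_t}$, which is negligible for $t\le T-\ell$.

Each $Q_{t,k}$ annihilates the vector of ones, so $\mathbf u_s$ may be replaced by the undemeaned matrix $\mathbf U_s$. Set

$$
E_t=\sum_{k=0}^{k_t}\chi_{t+kp}Q_{t,k}\mathbf U_{t+kp},\qquad
\eta_t=\big(\operatorname{vec}(E_t')',\ (\bar u_t-E_t'\bar Y_{t-1})',\ 0\big)'.
$$

Since $\widehat\lambda_t-\lambda_t=\bar\alpha+\bar u_t-(\widehat D_t-D_t)\bar Y_{t-1}$, the first claim follows.

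*Variance.* Write $w_t'\eta_t=\operatorname{tr}(\Upsilon_t'E_t)+w_t^{\lambda\prime}\bar u_t$. The matrix $\Upsilon_t$ is $\mathcal G_{t-1}$-measurable, and $\chi_t\|\Upsilon_t\|_F\le C\|w_t\|$. Set the weights to zero outside $1\le t\le T-\ell$. Collecting terms by the date of the error gives

$$
\sum_tw_t'\eta_t=\sum_{s=1}^T\operatorname{tr}(\omega_s'\mathbf U_s),\qquad
\omega_s=\chi_s\sum_{k\ge0}Q_{s-kp,k}'\Upsilon_{s-kp}+n^{-1}\mathbf 1w_s^{\lambda\prime}.
\tag{A.7}
$$

The matrix $\omega_s$ is $\mathcal G_{s-1}$-measurable, so this is a martingale sum. Moreover,
$$\|\omega_s\|_F\le Cn^{-1/2}\sum_kr_0^k\|w_{s-kp}\|.$$
Orthogonality of the increments and Young's inequality prove (A.2). ∎

**Proof of Lemma A.2.** The terms $v_{t-j}$, and $v_{t-j}v_{t-k}'$ for $j\ne k$, are bounded martingale differences. For $j=k$, the same holds after subtracting conditional variances. Shifting the dates in $\bar\Sigma$ changes it by $O(\ell/T)=O(T^{-1/2})$. For the last two claims, truncate $\widetilde\pi_{t-1}=\sum_j\Psi_j^\pi v_{t-1-j}$ at $j=\ell-1$ and sum the preceding bounds using Minkowski's inequality. ∎

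## Appendix B. Efficiency bounds and inference

I use two standard results.

- **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). The sum of a martingale difference array converges to $N(0,s^2)$ if its conditional variance tends in probability to the constant $s^2$ and the sum of its fourth moments tends to zero.
- **Local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let $V>0$. Suppose that, for each $c$, $\log(dP_{c/\sqrt T}/dP)=c\Lambda_T-c^2V/2+o_p(1)$ with $\Lambda_T\xrightarrow{d}N(0,V)$, and that $\sqrt T(\vartheta_{c/\sqrt T}-\vartheta)\to cV$. Then (11) holds.

### B.1 Proof of Theorem 2

**Part (c).** By Theorem 1 and the local Lipschitz property of $F$,
$$F(\widehat\psi)=F(\psi^{\widehat g})+O_p((NT)^{-1/2}).$$
The first term equals $F(\psi)$ with probability tending to one.

**Part (a).** With iid innovations, the first step of Appendix A.3 gives

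$$
\widehat d=\langle v_t\rangle+o_p(T^{-1/2}),\qquad
\widehat M=\langle v_t\widetilde\pi_{t-1}'\rangle\Gamma_\pi^{-1}+o_p(T^{-1/2}).
$$

Write $q_t=q(v_t,z_t)$, and let $\partial q_t$ be its derivative in $v$. By Taylor's theorem and (A.3),

$$
\widehat\tau=\langle q_t\rangle+
\big\langle\partial q_t(H\eta_t^{(2)}-\widehat d-\widehat M\widetilde\pi_{t-1})\big\rangle
+O_p(N^{-1}+T^{-1}).
$$

The remainder is $o_p(T^{-1/2})$ because $T=o(N^2)$. The term in $\eta_t^{(2)}$ is $O_p((NT)^{-1/2})$ by (A.2). The term in $\widehat M$ is $o_p(T^{-1/2})$, since $\partial q_t$ is independent of the past and $\langle\widetilde\pi_{t-1}\rangle=o_p(1)$. Hence
$$\widehat\tau-\tau=\langle q_t-\tau-\dot qv_t\rangle+o_p(T^{-1/2}).$$

Theorem 1 allows $\widehat\psi$ to be replaced by $\psi^{\widehat g}$. The delta method gives

$$
\sqrt T(\widehat\vartheta-\vartheta)=T^{-1/2}\sum_{t=1}^T\varphi_t+o_p(1),\qquad
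\varphi_t=\varphi_t^0+v_t'F_M\Gamma_\pi^{-1}\widetilde\pi_{t-1}.
\tag{B.1}
$$

The $\varphi_t$ are bounded martingale differences. Their conditional variance is quadratic in $\widetilde\pi_{t-1}$, and its average tends to $V$ by Lemma A.2. The martingale central limit theorem applies.

**Part (b).** Inequality (11) is trivial if $V=0$, and one can then take $P_\delta=P$. Assume $V>0$. For small $\delta$, define

$$
\frac{dP_\delta}{dP}=\prod_{t=1}^T(1+\delta\varphi_t).
$$

This changes the probabilities of aggregate paths. It leaves the value of $W_t$ on each path, and the law of the panel given the path, unchanged. Under $P_\delta$,

$$
\mathbb E_\delta[v_t\mid\mathcal A_{t-1}]=\delta(d^*+M^*\widetilde\pi_{t-1}),\qquad
d^*=\mathbb E[v_t\varphi_t^0],\quad M^*=\Sigma F_M\Gamma_\pi^{-1}.
$$

Take $g=\delta(d^*,M^*)$. Then $v_t^g$ is a bounded martingale difference under $P_\delta$, with conditional variance $\Sigma+O(\delta)$. By (9) and (A.1), $P_\delta$ is an economy with innovations $v_t^g$ and coefficients $\psi^g$. Its constants can be chosen uniformly over small $\delta$. If $\pi_t$ is empty, the innovations remain iid.

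To find its moment parameter, expand:

$$
\mathbb E_\delta[q(v_t^g,z_t)\mid\mathcal A_{t-1}]
=\tau+\delta\,\mathbb E[(q_t-\tau-\dot qv_t)\varphi_t\mid\mathcal A_{t-1}]+O(\delta^2).
$$

The conditional expectation on the right equals
$$\tau^*=\mathbb E[(q_t-\tau-\dot qv_t)\varphi_t^0]$$
plus a linear function of $\widetilde\pi_{t-1}$. Since $\mathbb E_\delta v_s=O(\delta)$ for $s\ge1$, we have $\|\mathbb E_\delta\widetilde\pi_{t-1}\|\le C(|\delta|+\varrho^t)$. Averaging over $t$ gives
$$\tau_\delta=\tau+\delta\tau^*+O(\delta^2+|\delta|/T).$$
For $\delta=c/\sqrt T$, it follows that

$$
\sqrt T(\vartheta_\delta-\vartheta)\to
c\{F_d'd^*+F_\tau'\tau^*+\operatorname{tr}(F_M'M^*)\}=cV.
$$

Because $\varphi_t$ is bounded and $T^{-1}\sum_t\varphi_t^2\xrightarrow{p}V$,

$$
\log\frac{dP_{c/\sqrt T}}{dP}=cT^{-1/2}\sum_t\varphi_t-\frac{c^2V}{2}+o_p(1).
$$

This is the likelihood ratio for the panel together with the full aggregate path, and it does not depend on $N$. The minimax theorem gives (11). The last assertion follows from (B.1) and Le Cam's third lemma. ∎

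### B.2 Proofs of the corollaries

**Corollary 1(a).** Relabeling leaves $\Psi_0$ unchanged, and hence leaves $b$ unchanged at fixed $\gamma$. Expanding (9) gives
$$\Psi_h^g=\Psi_h+\sum_{j=1}^h\Psi_{h-j}M\Psi_{j-1}^\pi+O(\|M\|^2).$$
Thus $F_d=0$, and $F_M$ is as stated.

Under exclusion restrictions, $F_\tau=0$. With an instrument, take $q=v_tz_t$. Then $\dot q=(\mathbb Ez_t)I$ and
$$F_\tau'=\frac{a'\Psi_h-\Theta_hr'\Psi_0}{r'\Psi_0\gamma}.$$
Since $F_\tau'\gamma=0$, we obtain $\varphi_t^0=(z_t-\mathbb Ez_t)F_\tau'v_t$. Substitute into (10).

**Corollary 1(b).** Append $\pi_t=(f_t',\ldots,f_{t-h+1}')'$ to the observed aggregates. Additional data can only help an estimator. At $P$,
$$\widetilde\pi_{t-1}=(v_{t-1}',\ldots,v_{t-h}')',\qquad \Gamma_\pi=I_h\otimes\Sigma,\qquad F_M=(\Psi_{h-1}'ab',\ldots,\Psi_0'ab').$$
The trace in (10) equals $U_h$, and Theorem 2(b) proves the claim for the enlarged model.

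Now discard the panel. In each of these alternatives, redefine the slopes by $\operatorname{vec}(D_t)=\mu^D+\Psi^D(L)v_t^g$. They move uniformly by $O(\delta)$, so stability is preserved, and propagation is common again. The law of $(x_t,z_t)$ and the value of $\Theta_h$ are unaffected. The same lower bound applies.

**Corollary 1(c).** Write
$$\widehat\Theta_j-\Theta_j=a'(\widehat\Psi_j-\Psi_j)\widehat b+a'\Psi_j(\widehat b-b).$$
By Theorem 1, the absolute values of the first terms sum to $O_p(\ell/\sqrt{NT})=o_p(T^{-1/2})$. The delta method gives
$$\widehat b-b=\frac{(I-br'\Psi_0)(\widehat\gamma-\gamma)}{r'\Psi_0\gamma}+o_p(T^{-1/2}).$$
The claim follows because $\sum_j\|\Psi_j\|<\infty$.

**Corollary 2.** Relabeling replaces $\mathbf A$ by $\mathbf A+J'B(d)J$ and leaves $\Psi$ unchanged. Differentiating the $h$th power gives $F_d$. With an instrument, $\theta_h[b]=\theta_h[\gamma]/(r'\Psi_0\gamma)$, so
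$$F_\tau'v=\frac{\theta_h[v]-\theta_h[b]\,r'\Psi_0v}{r'\Psi_0\gamma},\qquad F_\tau'\gamma=0.$$
Substitute into (10). ∎

### B.3 Proof of Theorem 3

**Part (a).** Under common propagation, $\Theta_h=a'\Psi_h(R\Psi_0)^{-1}e_K$ is invariant to relabeling. Apply Theorem 2(c).

**Part (b).** *Linearization.* Consider one group, and let $\eta_t$ refer to its first half. By (A.5), for fixed $j$,

$$
\widehat\Psi_j^x-\Psi_j^x
=-\Big\langle\sum_{k=0}^\ell\Psi_k^xH\eta_{t-k}\,v_{t-j}'\Big\rangle\bar\Sigma^{-1}
+o_p((NT)^{-1/2}).
$$

Here I replaced $\widehat v_{t-j}^{(2)}$ by $v_{t-j}$. The error from doing so is $o_p((NT)^{-1/2})$ by (A.2) and (A.3).

Put $\bar a'=a'\Psi_h(R\Psi_0)^{-1}R$ and $\varsigma_t=v_t'\bar\Sigma^{-1}b$. The delta method gives

$$
\begin{aligned}
\widehat\Theta_h-\Theta_h&=\sum_sw_s'H\eta_s+o_p((NT)^{-1/2}),\\
w_s&=-T_0^{-1}\sum_{k=0}^\ell1\{s+k\in\mathcal T\}\,\Psi_k'(a\varsigma_{s+k-h}-\bar a\varsigma_{s+k}).
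\end{aligned}
$$

These weights are $\mathcal A$-measurable, are the same in every group, and satisfy $\|w_s\|\le C/T$.

*Nondegeneracy.* For $\ell<s\le T-2\ell$, we can write
$$-T_0w_s=\sum_{l=-h}^\ell c_l\varsigma_{s+l},$$
where $\|c_l\|\le C\varrho^{|l|}$ and $c_l=\Psi_{l+h}'a$ for $l<0$. Lemma A.2 therefore gives

$$
T_0\sum_s\|w_s\|^2\ge b'\bar\Sigma^{-1}b\sum_{j<h}\|\Psi_j'a\|^2-o_p(1).
\tag{B.2}
$$

The leading term is bounded away from zero.

Apply (A.7) with weights $H'w_s$, whose $\lambda$-block is zero. The term $k=0$ of $\omega_s$ has columns in the range of $P_s$. Every other term has columns in the range of $I-P_s$. Also, $H$ has full row rank because $v_t$ has nonsingular conditional variance in (5). Hence

$$
\frac{c\,\chi_s\|w_s\|^2}{N}\le\|\omega_s\|_F^2\le\frac{C}{NT^2}.
$$

The scaled conditional variance
$$\mathcal V=NT\sum_s\operatorname{tr}(\omega_s\Sigma_u\omega_s')$$
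is thus bounded. By (B.2), it is bounded away from zero with probability tending to one.

*Concentration of the variance.* Truncating the sum defining $\omega_s$ at a fixed $k_0$ changes $\mathcal V$ by at most $Cr_0^{k_0}$. When $\chi_s=1$, the truncated matrix $nT^2\omega_s'\omega_s$ depends on the units only through the sample covariance of $(Y_{i,s-1},\ldots,Y_{i,s-k_0p-1})$. It is built from sums and products of its blocks, inverses of its well-conditioned diagonal blocks, and bounded $\mathcal A$-measurable matrices.

By Bernstein's inequality, these sample covariances converge to their counterparts given $\mathcal A$, uniformly in $s$. So $\mathcal V$ is within $Cr_0^{k_0}+o_p(1)$ of a bounded $\mathcal A$-measurable variable. Since $k_0$ is arbitrary and $\mathcal V$ is bounded,
$$\mathcal V-\sigma_{NT}^2\xrightarrow{p}0,\qquad \sigma_{NT}^2=\mathbb E[\mathcal V\mid\mathcal A].$$
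By exchangeability, $\sigma_{NT}^2$ is the same for all groups.

*The limit.* The conditional fourth moment of $\operatorname{tr}(\omega_s'\mathbf U_s)$ is at most $C\|\omega_s\|_F^4$. After scaling by $\sqrt{NT}$, the fourth moments sum to $O(T^{-1})$. Increments from different groups are conditionally uncorrelated.

Apply the martingale central limit theorem to linear combinations across groups, using a filtration that contains $\mathcal A$ from the start. The $G$ errors, multiplied by $\sqrt{NT}/\sigma_{NT}$, converge to independent standard normals. Both claims follow.

**Part (c).** Choose $1\le j\le h$ with $\Psi_{h-j}'a\ne0$, and set $M_0=\Psi_{h-j}'ab'$. Tilt the law of the aggregate path by
$$\prod_{t=1}^T(1+\delta v_t'\Sigma^{-1}M_0v_{t-j}).$$
Under the tilted law, $v_t^\delta=v_t-\delta M_0v_{t-j}$ is a martingale difference. It is zero for $t\le0$.

Define $P'$ by keeping the paths of $\lambda_t,x_t,z_t$ and setting
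$$\operatorname{vec}(D_t^\delta)=\mu^D+\Psi^D(L)v_t^\delta.$$
Then $f_t^\delta=\phi+v_t^\delta$, so propagation is common. Also, $\|D_t^\delta-D_t\|\le C|\delta|$, with no change for $t\le0$. Hence $P'$ is an economy for small $\delta$, with constants that do not depend on $N$ or $T$.

Its aggregate filter is $\Psi^x(L)(I-\delta M_0L^j)^{-1}$. The impact matrix and $b$ are unchanged, and

$$
\Theta_h(P')-\Theta_h(P)=\delta\|\Psi_{h-j}'a\|^2\|b\|^2+O(\delta^2).
$$

Apply the chain rule for Kullback–Leibler divergence to the aggregate path, the unit effects, and the panel. With Gaussian $u_{it}$,

$$
\mathrm{KL}(P\|P')\le CT\delta^2+
\frac12\sum_{i=1}^N\sum_{t=1}^T\mathbb E\|\Sigma_u^{-1/2}(D_t^\delta-D_t)Y_{i,t-1}\|^2
\le CNT\delta^2.
$$

Take $\delta$ to be a small constant times $(NT)^{-1/2}$. Pinsker's inequality bounds the total variation distance by $1/2$. Choose $c$ so that the two responses differ by at least $2c(NT)^{-1/2}$. The two error probabilities of any estimator then sum to at least $1/2$. ∎

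### B.4 Proof of Proposition 1

The noise affects neither $\widehat g$ nor $\widehat\Gamma$. It adds $\xi_t$ to the $x$-block of $\zeta_t$ in Appendix A.3. Given $\mathcal H$, each entry of $\Xi$ now has second moment at most $C\Omega_T(N^{-1}+\kappa^2)/T$. The rest of that proof is unchanged.

For the lower bound, add $\delta b'$ to the row $a'\Psi_h$. Since $h\ge1$, this leaves $b$ unchanged and moves $\Theta_h$ by $\delta\|b\|^2$. It shifts the conditional mean of the noisy coordinate by $\delta b'v_{t-h}$ and changes nothing else. The divergence is at most $CT\delta^2/\kappa^2$. Take $\delta$ to be a small constant times $\kappa T^{-1/2}$, and conclude as in Theorem 3(c). ∎
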